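\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Alg}{\mathit{Alg}}
\newcommand{\Opt}{\mathit{Opt}}
\newcommand{\Pay}{\mathit{Pay}}

\title{Online Fractional Matching with Spikes and Drops:\\
Tight Bounds for Every $f$-Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online ad allocation relies on traffic forecasts, and real traffic both exceeds and falls short of them. We determine how much such errors cost in unweighted allocation with divisible items and adversarial arrival order. The forecast predicts the amount of each item type, and its error may be measured by any $f$-divergence. For each divergence we find the exact threshold on $\alpha$ for which an online algorithm can always earn $\alpha$ times the optimum, minus the error. The threshold is given by a scalar differential equation. A deterministic algorithm approaches it, and no randomized algorithm exceeds it. This also gives the optimal competitive ratio when the error is known to be at most $\eta$ times the optimum. For the $\ell_1$ distance, that ratio is $1-\eta e^{-\eta}$ up to $\eta\approx0.469$, and then falls linearly to $1-1/e$ at $\eta=\ln 2$. We obtain explicit formulas for the Kullback--Leibler and Hellinger divergences as well.
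\end{abstract}

\section{Introduction}

An advertising system must assign each impression to an advertiser at the moment it appears. In the \emph{online budgeted allocation} problem, a set $Y$ of agents with capacities $c_j$ is known in advance. Items arrive one by one, each with a set of eligible agents, and must be assigned irrevocably. We study the unweighted problem, where the goal is to assign as much traffic as possible. We treat items as divisible, which models large capacities. This version is also called online fractional matching.

Without information about the future, the optimal competitive ratio is $1-1/e$ \cite{KVV,KP,MSVV}. With stochastic traffic and large capacities, ratios close to $1$ are possible \cite{DH}. Practice lies in between: there is a forecast, and it is somewhat wrong.

Esfandiari, Korula and Mirrokni \cite{EKM} asked how the competitive ratio should depend on the accuracy of the forecast. In their model, all the forecast traffic arrives and an adversary adds \emph{spikes} to it. Suppose the forecast accounts for a fraction $\lambda$ of the optimum. They gave a ratio of $\lambda+(1-\lambda)^2(1-1/e)$ in the unweighted case, and showed that no algorithm beats $1-(1-\lambda)e^{\lambda-1}$. Kumar et al.\ \cite{KPSSV} later attained this bound for divisible items.

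These algorithms set capacity aside for the forecast, which is safe because the forecast traffic is certain to come. If traffic can also \emph{drop}, the reserved capacity may be wasted. A single share $\lambda$ also ignores the shape of the error. A small deviation in every type and a flood of one new type can have the same volume, yet call for different algorithms. For two-sided errors in adversarial order, the guarantees we know of lose linearly in the $\ell_1$ distance between forecast and traffic \cite{LMRX,CGLB}. We answer the question of \cite{EKM} for the unweighted problem with errors in both directions, measured by any $f$-divergence.

\paragraph{Our Model and Results}
The forecast gives an amount $n_i$ for each item type $i$. The adversary sends amounts $m_i$, in any order. The error is $\Delta(m,n)=\sum_i\Delta(m_i,n_i)$, where $\Delta$ is any nonnegative, homogeneous, lower semicontinuous function that vanishes on the diagonal. This covers every $f$-divergence $\sum_i n_if(m_i/n_i)$, normalized so that $f\ge f(1)=0$. Convexity is not needed.

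We associate with $\Delta$ a number $\Lambda(\Delta)\in[0,1/e]$, defined through a scalar differential equation. Our main result, Theorem~\ref{thm:main}, is that the guarantee
\[
  \Alg\;\ge\;\alpha\cdot\Opt-\Delta(m,n)\qquad\text{on all inputs}
\]
is achievable for every $\alpha<1-\Lambda(\Delta)$ and for no $\alpha>1-\Lambda(\Delta)$. The algorithm is deterministic and is not told the size of the error. The hardness result holds for randomized algorithms.

If the algorithm is told that the error is at most $\eta\cdot\Opt$, with $\eta>0$, then the optimal competitive ratio is
\[
  1-\inf_{t>0}\,\{\Lambda(t\Delta)+t\eta\}.
\]
Theorem~\ref{thm:ratio} proves this, also for several error bounds at once. When $\Delta(0,1)$ is finite, Theorem~\ref{thm:threshold} identifies the error level $\eta^*$ at which the ratio reaches $1-1/e$, so that the forecast is worthless in the worst case. Table~\ref{tab:results} evaluates these formulas for three standard measures.

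\begin{table}[h]
\centering
\renewcommand{\arraystretch}{2.1}
\small
\begin{tabular}{llll}
\hline
Measure & $\Delta(m,n)$ & $\Lambda(t\Delta)$ & $\eta^*$\\
\hline
$\ell_1$ & $|m-n|$ &
$\displaystyle\max\Big\{\max_{\tau\ge0}\,(\tau e^{-\tau}-t\tau),\ \frac1e-t\ln2\Big\}$ & $\ln 2$\\
Kullback--Leibler & $m\ln\frac mn-m+n$ &
$\displaystyle\max_{0<q\le1}\ q\int_q^1\frac{p-t(1-e^{-p/t})}{p^2}\,dp$ & $1-\dfrac1e$\\
Squared Hellinger & $(\sqrt m-\sqrt n)^2$ &
$\displaystyle\max_{0<q\le1}\ q\ln\frac{1+\sqrt{1+t^2+2tq}}{t+2q}$ & $\dfrac{1-e^{-2}}2$\\[4pt]
\hline
\end{tabular}
\caption{Exact bounds for unweighted allocation with divisible items.}
\label{tab:results}
\end{table}

For comparison, reserving capacity according to an optimal allocation of the forecast earns at least $\Opt-\|m-n\|_1$. The better of this rule and ignoring the forecast guarantees $\max\{1-\eta,1-1/e\}$, which shows no benefit once $\eta=1/e$. The optimal ratio at that point is about $0.745$, and the forecast remains useful until $\eta=\ln2$ (Corollary~\ref{cor:l1}). Forbidding drops recovers the tight bound of \cite{EKM,KPSSV}. We do not determine the optimal bounds for weighted allocation.

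Our algorithm starts by booking part of the forecast. Each type also receives \emph{tickets}, which entitle it to further capacity at specified prices. A ticket is tied to no particular agent, and it turns into a booking only when all capacity at or below its price is spoken for. Thus a type reserves more as its agents become congested, even if none of its traffic has appeared. The hard inputs hide the triangular graph of \cite{KVV} in a random subtree of a known tree, so that even a good forecast does not reveal which agents will fill. The same differential equation determines the tickets and the tree, which is why the two bounds meet.

\subsection{Other Related Work}

\noindent{\bf Online allocation with predictions.}
Lavastida et al.\ \cite{LMRX} show that learned allocation weights degrade gracefully with the $\ell_1$ distance between type counts. Choo et al.\ \cite{CGLB} use the same kind of forecast. They show that in adversarial order, optimality on perfect forecasts limits the worst-case ratio to $1/2$. Their main algorithm, like that of \cite{BEM}, assumes random order. Another line of work receives a suggested assignment for each item, and trades performance relative to the suggestions against the worst-case ratio \cite{MNS,JM,CJS,LMP}. Other mixtures of adversarial and stochastic input are studied in \cite{MOZ,HJM}.

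\medskip\noindent{\bf Robust optimization.}
Divergence balls are standard uncertainty sets in robust optimization \cite{BDDMR}. Competitive booking policies for a single resource, with or without bounds on demand, appear in \cite{BQ,LGBK}.

\medskip\noindent{\bf Techniques we build on.}
Our first step, a balanced allocation of the forecast, comes from \cite{EKM,KPSSV} and corresponds to the matching skeleton of \cite{GKK}. Splitting each gain between an agent and an item is the usual primal-dual method \cite{BJN,DJK}. Trading gradually as a price rises, so as to be safe wherever it stops, is the idea behind one-way trading \cite{EFKT}.

\section{Preliminaries and Techniques}

\subsection{Model}

There are finitely many agents $j\in Y$, with capacities $c_j>0$, and finitely many types $i$, with nonempty neighborhoods $N(i)\subseteq Y$. The algorithm knows the capacities and a \emph{forecast} $n=(n_i)\ge0$, including the neighborhood of each type with $n_i>0$. Types with $n_i=0$ need not be announced.

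A finite sequence of items then arrives, each with a type and a size. The algorithm immediately divides an item of type $i$ among the agents of $N(i)$, within their capacities, and discards the rest. The total size of the items of type $i$ is $m_i$. We write $\Alg$ for the total amount assigned, and $\Opt(m)$ for the offline maximum. The input does not depend on the algorithm's random choices.

\begin{definition}
An \emph{error measure} is a lower semicontinuous function $\Delta:[0,\infty)^2\to[0,\infty]$ such that $\Delta(x,x)=0$ and $\Delta(sx,sy)=s\Delta(x,y)$ for all $x,y\ge0$ and $s>0$. The error of an input is $\Delta(m,n)=\sum_i\Delta(m_i,n_i)$.
\end{definition}

Infinite values express promises about the input. For instance, setting $\Delta(x,y)=\infty$ for $x<y$ forbids drops.

\subsection{Schedules for Working with Inaccurate Forecasts}

The measure $\Delta$ enters our bounds only through two functions of $s\ge0$:
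\[
  H(s)=\min_{0\le b\le1}\{bs+\Delta(b,1)\},\qquad
  K(s)=\min_{0\le a\le1}\{as+\Delta(1,a)\}.
\]
The first describes drops and the second describes spikes. The minima are attained by lower semicontinuity. Both functions are concave, nondecreasing and $1$-Lipschitz, with values in $[0,s]$. For all numbers $m,n,s\ge0$,
\begin{equation}\label{eq:HK}
  nH(s)\le ms+\Delta(m,n),\qquad mK(s)\le ns+\Delta(m,n).
\end{equation}
For the first inequality, take $b=m/n$ if $m<n$, and use $H(s)\le s$ otherwise. The second is symmetric. We set $H=K=0$ on negative arguments.

\begin{definition}\label{def:schedule}
For $q\in(0,1]$, the \emph{schedule starting at $q$} is the solution on $[q,1]$ of
\begin{equation}\label{eq:ode}
  pV_q'(p)=V_q(p)+H(g_q(p)),\qquad g_q(p)=p-K(V_q(p)),\qquad V_q(q)=0.
\end{equation}
Let $\theta_q=V_q'$. For $p<q$ put $g_q(p)=q$ and $\theta_q(p)=\theta_q(q)=H(q)/q$. Define
\[
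  J(q)=\int_q^1\frac{dg_q(p)}{p},\qquad
  \Lambda(\Delta)=\sup_{0<q\le1}\,qJ(q).
\]
\end{definition}

Think of $p$ as the current price of capacity, and of $q$ as its initial price. At price $p$, a type holds $\theta_q(p)$ units of capacity per unit of forecast, and has paid $H(g_q(p))$ for them. Its gain from having bought early is $V_q=p\theta_q-H(g_q)$. The function $g_q$ will give the dual variables, and $J(q)$ is the fraction of an agent's capacity needed to support the rise in price from $q$ to $1$.

Equation~\eqref{eq:ode} has a Lipschitz right-hand side. Hence its solution is unique, depends continuously on $q$, and is the uniform limit of its Euler polygons. The functions $g_q$ and $\theta_q$ are Lipschitz. Integration by parts gives
\begin{equation}\label{eq:parts}
  J(q)=g_q(1)-1+\int_q^1\frac{g_q(p)}{p^2}\,dp,
\end{equation}
so $J$ is continuous. On a grid $q=p_0<\dots<p_L=1$, with $\pi_l=p_l/p_{l+1}$, the Euler scheme can be written as
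\begin{equation}\label{eq:euler}
  V_0=0,\qquad g_l=p_l-K(V_l),\qquad \pi_lV_{l+1}=V_l+(1-\pi_l)H(g_l).
\end{equation}

\begin{lemma}\label{lm:euler}
The sequences $V_l$ and $g_l$ in \eqref{eq:euler} are nondecreasing.
\end{lemma}
\begin{proof}
We have $V_{l+1}-V_l=(p_{l+1}-p_l)(V_l+H(g_l))/p_l$, so $V_l$ is nonnegative and nondecreasing. Suppose inductively that $g_l\ge q$, and let $a$ attain the minimum in $K(V_l)$. By \eqref{eq:HK}, $aH(g_l)\le g_l+\Delta(1,a)$. Thus $a(V_l+H(g_l))\le K(V_l)+g_l=p_l$, and
\[
  K(V_{l+1})-K(V_l)\le a(V_{l+1}-V_l)\le p_{l+1}-p_l .
\]
This says that $g_{l+1}\ge g_l$.
\end{proof}

\begin{lemma}\label{lm:schedule}
The schedules have the following properties.
\begin{enumerate}
\item[(a)] $g_q(p)$ lies in $[q,1]$ and is nondecreasing in both $p$ and $q$.
\item[(b)] $p\,d\theta_q=dH(g_q)$, and $0\le dH(g_q)\le\theta_q(q)\,dg_q$.
\item[(c)] $0\le\Lambda(\Delta)\le1/e$.
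\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lm:euler}, $V_q$ and $g_q$ are nondecreasing in $p$, and $q\le g_q(p)\le\max\{p,q\}$. Let $q<q'$. For $p\le q'$ we get $g_q(p)\le q'=g_{q'}(p)$. For $p\ge q'$, note that $V_q(q')\ge0=V_{q'}(q')$ and that solutions of \eqref{eq:ode} do not cross. So $V_q(p)\ge V_{q'}(p)$, which gives $g_q(p)\le g_{q'}(p)$.

Differentiating $p\theta_q=V_q+H(g_q)$ gives the identity in (b). The inequalities hold because, by concavity, the slopes of $H$ beyond $q$ lie in $[0,H(q)/q]$. Finally, $0\le dg_q\le dp$, so $0\le qJ(q)\le q\ln(1/q)\le1/e$.
\end{proof}

The next lemma is the reason for the choice of \eqref{eq:ode}. It bounds the spending of a type that follows a schedule up to price $p$, and covers a shortfall at an earlier price $p'$.

\begin{lemma}\label{lm:ledger}
For all $q\in(0,1]$, all $0<p'\le p\le1$ and all numbers $m,n\ge0$,
\[
  nH(g_q(p))+p'\big(m-n\theta_q(p')\big)^+\;\le\;m\,g_q(p)+\Delta(m,n).
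\]
\end{lemma}
\begin{proof}
We drop the subscript $q$. Raising $p'$ and $p$ to $q$ if they are smaller does not decrease the left side or change the right side, so assume $p'\ge q$. If $m\le n\theta(p')$, the claim is the first inequality in \eqref{eq:HK}. Otherwise, \eqref{eq:ode} and the second inequality in \eqref{eq:HK} give
\[
  nH(g(p'))+p'(m-n\theta(p'))
  =m\,g(p')+mK(V(p'))-nV(p')\le m\,g(p')+\Delta(m,n).
\]
Also $n\theta(q)\le n\theta(p')<m$, so Lemma~\ref{lm:schedule}(b) gives
$nH(g(p))-nH(g(p'))\le m\,(g(p)-g(p'))$. Add the two inequalities.
\end{proof}

\section{Robust Allocation under an Error Measure}

\begin{theorem}\label{thm:main}
Consider unweighted allocation with divisible items, and let $\Delta$ be an error measure.
\begin{enumerate}
\item[(a)] For every $\alpha<1-\Lambda(\Delta)$ there is a deterministic online algorithm such that, on every input and for every vector $0\le m'\le m$,
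\[
  \Alg\ge\alpha\,\Opt(m')-\Delta(m',n).
\]
\item[(b)] For $\alpha>1-\Lambda(\Delta)$, no randomized online algorithm satisfies
$E[\Alg]\ge\alpha\,\Opt(m)-\Delta(m,n)$ on every input.
\end{enumerate}
\end{theorem}

The main case of (a) is $m'=m$. The general case shows that surplus traffic which the optimum does not need may be left out of the error.

\subsection{The Ticket Algorithm}

Fix $\beta\in(\Lambda(\Delta),1)$ and $\eps>0$ with $(1-\beta)/(1+\eps)\ge\alpha$. Fix prices $\beta=p_0<p_1<\dots<p_L=1$ with $p_l\le(1+\eps)p_{l-1}$. The algorithm \emph{books} pieces of capacity for types. Bookings are permanent, and items are placed only in capacity booked for their own type. Prices and payments are an accounting device.

\paragraph{Initial bookings.}
Ignoring capacities, split each $n_i$ into amounts $z_{ij}\ge0$, $j\in N(i)$, so as to minimize $\sum_jc_jx_j^2$, where $x_j=\sum_iz_{ij}/c_j$. Then $z_{ij}>0$ only if $j$ minimizes $x_j$ over $N(i)$. Define
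\[
  q_j=\max\{q\in[\beta,1]: q-\beta\le x_jH(q)\},\qquad q_i=\min_{j\in N(i)}q_j .
\]
Since $q_j$ is a nondecreasing function of $x_j$, we have $q_i=q_j$ whenever $z_{ij}>0$. By continuity of $H$,
\begin{equation}\label{eq:class}
  1-\beta/q_j\le x_j\,\theta_{q_j}(q_j),\qquad\text{with equality if }q_j<1 .
\end{equation}
Whenever $z_{ij}>0$, book $z_{ij}(1-\beta/q_j)/x_j$ units of agent $j$ for type $i$, at unit price $q_j$. This books $c_j(1-\beta/q_j)$ units of agent $j$. (If $x_j=0$, then $q_j=\beta$ and this amount is zero.) By \eqref{eq:class}, type $i$ gets at most $n_i\theta_{q_i}(q_i)$ units, and exactly this amount if $q_i<1$.

\paragraph{Slots and tickets.}
For each level $l=1,\dots,L$, agent $j$ has a \emph{slot} $(j,l)$ and type $i$ has a \emph{ticket} $(i,l)$. Their sizes are, respectively,
\[
  c_j\int_{p_{l-1}}^{p_l}\frac{dg_{q_j}(p)}p
  \qquad\text{and}\qquad
  n_i\big(\theta_{q_i}(p_l)-\theta_{q_i}(p_{l-1})\big).
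\]
Slots are pieces of capacity, and capacity from a slot of level $l$ has unit price $p_l$. Ticket $(i,l)$ is \emph{compatible} with the slots $(j,l')$ such that $j\in N(i)$ and $l'\le l$. The tickets of a type with $n_i=0$ have size zero, so such a type need not be known in advance.

All slots and tickets are initially \emph{open}. A \emph{packing} divides every open ticket completely among compatible open slots, without exceeding their current sizes.

\begin{lemma}\label{lm:feasible}
The initial bookings and the slots of agent $j$ have total size at most $c_j$. Initially, a packing exists.
\end{lemma}
\begin{proof}
The total size is $c_j(1-\beta/q_j+J(q_j))$, and $q_jJ(q_j)\le\beta$. For the packing, send a fraction $z_{ij}/n_i$ of ticket $(i,l)$ to slot $(j,l)$. Write $q=q_j$. If $q=1$, the slot receives nothing. Otherwise, by Lemma~\ref{lm:schedule}(b) and \eqref{eq:class}, it receives
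\[
  c_jx_j\int_{p_{l-1}}^{p_l}d\theta_q
  \le c_jx_j\theta_q(q)\int_{p_{l-1}}^{p_l}\frac{dg_q}p
  \le c_j\int_{p_{l-1}}^{p_l}\frac{dg_q}p .\qedhere
\]
\end{proof}

An open ticket is \emph{confined} to a set $T$ of open slots if all its compatible open slots lie in $T$. By Hall's theorem, a packing exists if and only if, for every $T$, the total size of the tickets confined to $T$ is at most the total size of $T$. A nonempty $T$ is \emph{tight} if equality holds.

To \emph{settle} means to repeat the following step while a tight set $T$ exists. Take any packing. The tickets confined to $T$ fill $T$ exactly. Book these pieces of capacity for the types that own the tickets, and close these tickets and all slots of $T$. No other ticket uses $T$ in the packing, so a packing still exists.

\paragraph{The online phase.}
Settle once before any item arrives. When an item of type $i$ arrives, say that $i$ has a \emph{shortfall} if its total traffic so far, including this item, exceeds its total bookings. While $i$ has a shortfall and some agent of $N(i)$ has an open slot, do the following.
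\begin{enumerate}
\item Choose an open slot of lowest level among the agents of $N(i)$.
\item \emph{Purchase} from it the largest amount, up to the shortfall, after whose removal a packing still exists. Book this amount for $i$, and reduce the size of the slot accordingly.
\item Settle.
\end{enumerate}
Then place as much of the item as possible in the unused bookings of $i$, and discard the rest. Each round either removes the shortfall or creates a tight set, which closes a slot. So the loop terminates. By Lemma~\ref{lm:feasible}, no capacity is exceeded.

\paragraph{Analysis.}
The \emph{level} $l_j$ of agent $j$ is the largest $l\in\{0,\dots,L\}$ such that its slots of levels $1,\dots,l$ are all closed. The level of type $i$ is $l_i=\min_{j\in N(i)}l_j$. Levels never decrease. A closed slot is fully booked. A ticket closes exactly when the last of its compatible slots closes. Hence, at all times,
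\begin{equation}\label{eq:closed}
  \text{ticket $(i,l)$ is closed if and only if $l\le l_i$.}
\end{equation}
Using the final levels, put $G_j=g_{q_j}(p_{l_j})$ and $G_i=g_{q_i}(p_{l_i})$. By Lemma~\ref{lm:schedule}(a),
\begin{equation}\label{eq:dual}
  \beta\le G_i\le G_j\le1\qquad\text{for all }j\in N(i).
\end{equation}
Let $\Pay_i$ be the total price of the bookings of type $i$, used or not. Let $u_i$ be the amount of its traffic that is discarded.

\begin{lemma}\label{lm:agents}
$\sum_i\Pay_i\ge\sum_jc_j(G_j-\beta)$.
\end{lemma}
\begin{proof}
The initial bookings at $j$ cost $c_j(q_j-\beta)$. Each slot $(j,l)$ with $l\le l_j$ is fully booked at price $p_l$, and so costs at least $c_j(g_{q_j}(p_l)-g_{q_j}(p_{l-1}))$. These amounts telescope, and $g_{q_j}(p_0)=q_j$.
\end{proof}

\begin{lemma}\label{lm:types}
For every type $i$ and every $0\le m_i'\le m_i$,
\[
  \frac{\Pay_i}{1+\eps}+u_i\le m_i'G_i+\Delta(m_i',n_i)+(m_i-m_i').
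\]
\end{lemma}
\begin{proof}
Write $q=q_i$. We show that for some $p'\le p_{l_i}$,
\begin{equation}\label{eq:spend}
  \frac{\Pay_i}{1+\eps}+u_i\le n_iH(G_i)+p'\big(m_i-n_i\theta_q(p')\big)^+ .
\end{equation}
Replacing $m_i$ by $m_i'$ lowers the right side by at most $m_i-m_i'$, so the lemma then follows from Lemma~\ref{lm:ledger}.

Suppose $q<1$. The initial bookings of $i$ cost $n_iH(q)$. A ticket of level $l$ is booked at unit prices at most $p_l\le(1+\eps)p_{l-1}$. By \eqref{eq:closed} and Lemma~\ref{lm:schedule}(b), the closed tickets of $i$ cost at most
\[
  (1+\eps)\,n_i\int_{p_0}^{p_{l_i}}p\,d\theta_q(p)=(1+\eps)\,n_i\big(H(G_i)-H(q)\big).
\]
If $i$ never purchases or discards, this proves \eqref{eq:spend}. Otherwise, let $l'$ be the level of $i$ just before its last purchase or discard, and let $p'=p_{l'}$. At that moment, its initial bookings and closed tickets total $n_i\theta_q(p')$. Purchases and discards only cover shortfalls, so together they total at most $m_i-n_i\theta_q(p')$.

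If the last event is a purchase, then every purchase had unit price at most $p_{l'+1}\le(1+\eps)p'$. Moreover $u_i=0$, because discards occur only at level $L$. If the last event is a discard, then $p'=1$, and all prices are at most $1$. In both cases \eqref{eq:spend} follows.

Suppose $q=1$. All slots of the agents in $N(i)$ have size zero and close in the first settlement. Thus $l_i=L$ and $G_i=1$. The type has only its initial bookings, of size $y\le n_iH(1)=n_i\theta_1(1)$. Then $\Pay_i+u_i=\max\{y,m_i\}$, which gives \eqref{eq:spend} with $p'=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We have $\Alg=\sum_i(m_i-u_i)$. Lemmas~\ref{lm:agents} and~\ref{lm:types} give
\[
  \Alg+\Delta(m',n)\ge\frac1{1+\eps}\Big(\sum_jc_j(G_j-\beta)+\sum_im_i'(1-G_i)\Big).
\]
The numbers $G_j-\beta$ and $1-G_i$ are nonnegative. By \eqref{eq:dual}, they sum to at least $1-\beta$ whenever $j\in N(i)$. By weak duality, the expression in parentheses is at least $(1-\beta)\Opt(m')$.
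\end{proof}

\begin{remark}
We can also ensure $\Alg\ge\Opt(m)/2$ on every input. Simulate the algorithm, and keep every real load at least as large as the simulated one. Use each item first to restore this property, and place the rest with any eligible agents that have room. The result is a maximal allocation of at least the simulated value.
\end{remark}

\begin{remark}
For indivisible unit items and integer capacities, assign each item independently with the probabilities given by the fractional algorithm. Agent $j$ is offered $X$ items, where $X$ has mean $y\le c_j$ and variance at most $y$. If $y\ge c_j/2$, then $E(X-c_j)^+\le\sqrt y/2$. Otherwise, $E(X-c_j)^+\le y/(4(c_j-y))$. Both bounds are at most $y/\sqrt{c_j}$. So rounding keeps a fraction $1-1/\sqrt{\min_jc_j}$ of the value in expectation.
\end{remark}

\subsection{Hardness of Robust Allocation}

Part (b) of Theorem~\ref{thm:main} follows from the next lemma, applied with $\delta<\alpha-1+\Lambda(\Delta)$.

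\begin{lemma}\label{lm:hard}
For every $\delta>0$ there is a random input, with fixed agents and a fixed forecast, that has the following properties. In every outcome $\Opt=1$. The error under any given measure is the same in all outcomes, and under $\Delta$ it is a finite number $D$. Every online algorithm has
\[
  E[\Alg]\le1-\Lambda(\Delta)-D+\delta .
\]
\end{lemma}
\begin{proof}
Take a rational $q\in(0,1)$ and a rational grid $q=p_0<\dots<p_L=1$. Let $\pi_l,V_l,g_l$ be as in \eqref{eq:euler}. Let $a_l$ attain the minimum in $K(V_l)$, and let $b_l$ attain the minimum in $H(g_l)$. Then
\begin{equation}\label{eq:attain}
  \Delta(1,a_l)=p_l-g_l-a_lV_l,\qquad \Delta(b_l,1)=H(g_l)-b_lg_l .
\end{equation}
Set $\mu_L=1$ and $R_L=a_L$. For $l=L-1,L-2,\dots,0$, as long as $b_lR_{l+1}\le1$, set
\begin{equation}\label{eq:mu}
  \mu_l=(1-\pi_l)(1-b_lR_{l+1}),\qquad R_l=R_{l+1}+a_l\mu_l .
\end{equation}
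Let $r$ be the smallest index for which $\mu_r$ has been defined. Either $r=0$, or $b_{r-1}R_r>1$.

\medskip\noindent\emph{The input.}
Choose an integer $M\ge2$ such that all $M\pi_l$ are integers. Take a complete $M$-ary tree whose root has level $r$ and whose leaves have level $L$. The leaves are the agents, and they have equal capacities summing to $1$. Each node $v$ is a type, adjacent to the leaves of its subtree. Let $w(v)$ be their total capacity. If $v$ has level $l$, its forecast is $a_l\mu_lw(v)$.

The root is \emph{live}. Independently for each live node of level $l<L$, a uniformly random set of $M\pi_l$ of its children is live. The subtrees of its other children \emph{die at level $l$}. A live node $v$ of level $l$ receives traffic $\mu_lw(v)$. A node in a subtree that died at level $l$ receives $b_l$ times its forecast. Traffic arrives in increasing order of level. The number of nodes of each kind is fixed, so the error does not depend on the outcome.

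\medskip\noindent\emph{The optimum.}
Spread the traffic of each dead node evenly over its leaves. Spread the traffic of each live internal node evenly over the leaves below its dead children. Give each live leaf its own traffic, which fills it. A leaf that died at level $l$ is filled to the fraction $b_lR_{l+1}+\mu_l/(1-\pi_l)=1$. So the total traffic and the optimum both equal $1$.

\medskip\noindent\emph{The loss of an algorithm.}
The live nodes of level $l$ have total weight $p_r/p_l$, and hence total traffic $\mu_lp_r/p_l$. When this traffic arrives, the algorithm knows at most the status of the nodes of levels up to $l$. Given that status, each leaf below a live node of level $l$ is live with probability $\pi_l\cdots\pi_{L-1}=p_l$. So each unit of this traffic is either discarded, or placed on a leaf that is live with probability $p_l$.

Summing over levels, the expected amount that is discarded or placed on live leaves is at least $p_r\sum_{l\ge r}\mu_l$. The live leaves have total capacity $p_r$. Therefore
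\begin{equation}\label{eq:loss}
  1-E[\Alg]\ge p_r\Big(\sum_{l\ge r}\mu_l-1\Big).
\end{equation}

\medskip\noindent\emph{Comparing the loss with the error.}
Let $D_l$ be the error in the subtree of a live node $v$ of level $l$, divided by $w(v)$. Then $D=D_r$, $D_L=\Delta(1,a_L)$, and
\[
  D_l=\mu_l\Delta(1,a_l)+(1-\pi_l)R_{l+1}\Delta(b_l,1)+\pi_lD_{l+1}.
\]
Put $A_l=p_l(\sum_{k\ge l}\mu_k-1)-D_l$, so that \eqref{eq:loss} reads $E[\Alg]\le1-A_r-D$. By \eqref{eq:attain}, \eqref{eq:mu} and then \eqref{eq:euler}, for $r\le l<L$,
\begin{align*}
  A_l&=\pi_lA_{l+1}+\mu_l(g_l+a_lV_l)-(1-\pi_l)R_{l+1}\big(H(g_l)-b_lg_l\big)\\
     &=\pi_lA_{l+1}+(1-\pi_l)g_l+R_lV_l-R_{l+1}\big(V_l+(1-\pi_l)H(g_l)\big)\\
     &=\pi_l(A_{l+1}-R_{l+1}V_{l+1})+(1-\pi_l)g_l+R_lV_l .
\end{align*}
Also $A_L-R_LV_L=g_L-1$. Hence $A_l=B_l+R_lV_l$ for $l\ge r$, where we define, for all $l\ge0$,
\[
  B_L=g_L-1,\qquad B_l=\pi_lB_{l+1}+(1-\pi_l)g_l .
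\]
Unrolling this recursion and using Lemma~\ref{lm:euler},
\begin{equation}\label{eq:B0}
  B_0=q\Big(g_L-1+\sum_{l<L}g_l\Big(\frac1{p_l}-\frac1{p_{l+1}}\Big)\Big)
     =q\sum_{l=1}^L\frac{g_l-g_{l-1}}{p_l}\ge0 .
\end{equation}

We claim that $A_r\ge B_0$. If $r=0$, equality holds because $V_0=0$. Suppose $r>0$. For $l<r$, concavity of $H$ and Lemma~\ref{lm:euler} give
\[
  \frac{H(g_l)}{g_l}\ge\frac{H(g_{r-1})}{g_{r-1}}\ge b_{r-1}>\frac1{R_r}.
\]
So the numbers $F_l=B_l+R_rV_l$ satisfy
\[
  F_l=\pi_lF_{l+1}+(1-\pi_l)\big(g_l-R_rH(g_l)\big)\le\pi_lF_{l+1}\qquad(l<r).
\]
Thus $0\le B_0=F_0\le(q/p_r)F_r=(q/p_r)A_r$, which proves the claim.

By \eqref{eq:parts} and \eqref{eq:B0}, $B_0$ tends to $qJ(q)$ as the grid is refined. Since $J$ is continuous, we can choose $q$ and the grid so that $B_0\ge\Lambda(\Delta)-\delta$.
\end{proof}

\section{Competitive Ratios under Bounded Error}

Let $\Delta_1,\dots,\Delta_k$ be error measures, and let $\eta=(\eta_1,\dots,\eta_k)$ have positive entries. Consider the inputs with $\Delta_h(m,n)\le\eta_h\Opt(m)$ for every $h$. Let $\rho(\eta)$ be the supremum of the competitive ratios that randomized algorithms knowing $\eta$ achieve on these inputs.

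\begin{theorem}\label{thm:ratio}
We have
\[
  \rho(\eta)=1-\inf_{t_1,\dots,t_k>0}\Big\{\Lambda\Big(\sum_ht_h\Delta_h\Big)+t\cdot\eta\Big\},
\]
and deterministic algorithms come arbitrarily close to this ratio.
\end{theorem}
\begin{proof}
The lower bound on $\rho$ is Theorem~\ref{thm:main}(a) for the measure $\sum_ht_h\Delta_h$.

For $y\in[0,\infty)^k$, let $\phi(y)$ be the supremum of the numbers $\ell$ with the following property. There is a random input with $\Opt=1$ and errors at most $y$ in every outcome, on which every algorithm has $E[\Alg]\le1-\ell$. Then $\phi$ is nondecreasing, $0\le\phi\le1$, and $\rho(\eta)\le1-\phi(\eta)$.

The function $\phi$ is concave. To see this, scale two such inputs by $s$ and $1-s$, and present them independently on disjoint sets of agents. Optima and errors add. An algorithm for the union yields an algorithm for either part, by simulating the other part. So the losses add as well.

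Let $t^0\ge0$ be a supergradient of $\phi$ at the interior point $\eta$. If $t>t^0$ in every coordinate, Lemma~\ref{lm:hard} gives
\[
  \Lambda\Big(\sum_ht_h\Delta_h\Big)\le\sup_y\{\phi(y)-t\cdot y\}\le\phi(\eta)-t^0\cdot\eta .
\]
Letting $t$ tend to $t^0$ shows that the infimum in the theorem is at most $\phi(\eta)$.
\end{proof}

\subsection{Spikes and Drops}

Let $\kappa(t)=\max_{\tau\ge0}(\tau e^{-\tau}-t\tau)=\max_{0<q\le1}(q-t)\ln(1/q)$.

\begin{lemma}\label{lm:linear}
For $t_+,t_->0$ and $\Delta(x,y)=t_+(x-y)^++t_-(y-x)^+$,
\[
  \Lambda(\Delta)=\max\Big\{\kappa(t_+),\ \kappa(t_-),\ \frac1e-t_-\ln\Big(1+\frac{t_+}{t_-}\Big)\Big\}.
\]
If drops are forbidden ($t_-=\infty$), then $\Lambda=\kappa(t_+)$. If spikes are forbidden ($t_+=\infty$), then $\Lambda=\kappa(t_-)$.
\end{lemma}
\begin{proof}
Here $H(s)=\min\{s,t_-\}$ and $K(s)=\min\{s,t_+\}$. Put $h=\min\{q,t_-\}$. Substitution in \eqref{eq:ode} shows that $V_q(p)=h(p/q-1)$ until $V_q$ reaches $t_+$, at $p=q(1+t_+/h)$. The slope of $g_q$ is $1-h/q$ before this point and $1$ after it. Therefore
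\[
  qJ(q)=q\ln\frac1q-h\min\Big\{\ln\frac1q,\ \ln\Big(1+\frac{t_+}h\Big)\Big\}.
\]
The subtracted term is nondecreasing in $h$. So $qJ(q)$ is the largest of
\[
  0,\qquad q\ln\frac1{q+t_+},\qquad (q-t_-)\ln\frac1q,\qquad
  q\ln\frac1q-t_-\ln\Big(1+\frac{t_+}{t_-}\Big),
\]
where any expression containing an infinite parameter is omitted. Now take the supremum of each expression over $q$.
\end{proof}

\begin{corollary}\label{cor:l1}
Let $\eta_0\approx0.469$ be the root in $(0,\ln2)$ of $e^{-\eta_0}\big(\eta_0^2+(1-\eta_0)\ln2\big)=1/e$. For inputs with $\|m-n\|_1\le\eta\,\Opt(m)$,
\[
  \rho(\eta)=
  \begin{cases}
    1-\eta e^{-\eta}, & 0<\eta\le\eta_0,\\[2pt]
    1-\frac1e+(1-\eta_0)e^{-\eta_0}(\ln2-\eta), & \eta_0\le\eta\le\ln2,\\[2pt]
    1-\frac1e, & \eta\ge\ln2 .
  \end{cases}
\]
If there are only spikes, or only drops, then $\rho(\eta)=1-\eta e^{-\eta}$ for all $0<\eta\le1$.
\end{corollary}
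\begin{proof}
Take $t_+=t_-=t$ in Lemma~\ref{lm:linear}. Then $\Lambda$ is the maximum of $y-t\tau$ over the curve $y=\tau e^{-\tau}$ and the point $(\tau,y)=(\ln2,1/e)$. By Theorem~\ref{thm:ratio}, $1-\rho$ is the least concave nondecreasing function lying above this curve and this point. The curve is strictly concave and increasing on $[0,1]$, and never exceeds $1/e$. The point lies above the curve, and the equation for $\eta_0$ says that the tangent at $\eta_0$ passes through it. This gives the three pieces. In the one-sided cases the point is absent.
\end{proof}

\begin{remark}
To recover the bound of \cite{EKM,KPSSV}, suppose $m\ge n$ and $\Opt(n)=\lambda\Opt(m)$ with $\lambda<1$. Extend an optimal allocation of $n$ along augmenting paths. This yields $n\le m'\le m$ with $\Opt(m')=\Opt(m)$ and $\|m'-n\|_1\le(1-\lambda)\Opt(m)$. Applying Theorem~\ref{thm:main}(a) to $m'$, with drops forbidden, gives every ratio below $1-(1-\lambda)e^{\lambda-1}$.
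\end{remark}

\subsection{Kullback--Leibler and Hellinger Errors}

Replacing $\Delta$ by $t\Delta$ replaces $H(s)$ by $tH(s/t)$ and $K(s)$ by $tK(s/t)$. With $W=V_q/t$, the schedule of $t\Delta$ therefore satisfies
\begin{equation}\label{eq:scaled}
  pW'=W+H(g/t),\qquad g=p-tK(W),\qquad W(q)=0 .
\end{equation}

\begin{corollary}
For the Kullback--Leibler and squared Hellinger measures, $\Lambda(t\Delta)$ is as stated in Table~\ref{tab:results}.
\end{corollary}
\begin{proof}
For Kullback--Leibler, $H(s)=1-e^{-s}$ and $K(s)=\ln(1+s)$. Then $1+W=e^{(p-g)/t}$ and $pW'=1+W-e^{-g/t}$. Hence
\[
  g'=1-\frac{tW'}{1+W}=1-\frac tp\big(1-e^{-p/t}\big),
\]
which gives the stated integral for $J(q)$.

For Hellinger, $H(s)=K(s)=s/(1+s)$. Then $t/(1+W)=t+g-p$, and \eqref{eq:scaled} becomes $W'=(1+W)/(t+g)$. So $g'=1-tW'/(1+W)^2=p/(t+g)$, and $(t+g)^2=p^2+t^2+2tq$. Thus
\[
  J(q)=\int_q^1\frac{dp}{\sqrt{p^2+t^2+2tq}}=\ln\frac{1+\sqrt{1+t^2+2tq}}{t+2q}.\qedhere
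\]
\end{proof}

\subsection{When a Forecast Becomes Worthless}

\begin{theorem}\label{thm:threshold}
Let $\Delta$ be an error measure with $\gamma=\Delta(0,1)<\infty$, and let $\eta>0$. Then $\rho(\eta)>1-1/e$ if and only if
\[
  \eta<\eta^*:=\int_1^e\frac1u\,dK\big(\gamma(u-1)\big).
\]
\end{theorem}
\begin{proof}
Averaging the allocations of two algorithms averages their guarantees. So Theorem~\ref{thm:main} implies that $\Lambda(t\Delta)$ is convex in $t>0$. We show that
\begin{equation}\label{eq:expand}
  \Lambda(t\Delta)=1/e-t\eta^*+o(t)\qquad\text{as }t\to0 .
\end{equation}
By convexity, $\eta^*$ is then the supremum of $(1/e-\Lambda(t\Delta))/t$ over $t>0$, and the claim follows from Theorem~\ref{thm:ratio}.

We have $H(s)\le\gamma$, so a minimizer $b$ in $H(s)$ is at most $\gamma/s$. Lower semicontinuity then gives $H(s)\to\gamma$ as $s\to\infty$. By \eqref{eq:scaled}, $(W/p)'=H(g/t)/p^2$. Since $g\ge q$,
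\[
  H(q/t)\,(p/q-1)\le W(p)\le\gamma\,(p/q-1).
\]
Also $qJ(q)=q\ln(1/q)-t\,\Psi_t(q)$, where
\[
  \Psi_t(q)=q\int_q^1\frac{dK(W(p))}p=qK(W(1))+q\int_q^1\frac{K(W(p))}{p^2}\,dp\ge0 .
\]
As $t\to0$, the bounds on $W$ show that $\Psi_t$ converges uniformly on $[1/4,1/2]$ to a continuous function. The substitution $u=ep$ shows that its value at $q=1/e$ is $\eta^*$. Outside any neighborhood of $q=1/e$, the term $q\ln(1/q)$ is bounded away from its maximum $1/e$. This proves \eqref{eq:expand}.
\end{proof}

All three measures in Table~\ref{tab:results} have $\gamma=1$. Their thresholds are $\int_1^2u^{-1}du$, $\int_1^eu^{-2}du$ and $\int_1^eu^{-3}du$, which gives the last column.

\end{document}
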